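# When does feature learning yield compositional generalization? A sharp criterion.

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel models with compositionally structured inputs respond to novel combinations by adding up values for familiar parts, so they fail on tasks as basic as transitive equivalence. Feature learning can escape this limit in simulations, but it has been unknown for which tasks and training sets. We answer this question for wide two-layer GELU, SiLU and softplus networks whose hidden layer is trained with weight decay. On every two-component dataset, perturbed gradient descent approaches the global optimum in polynomial time, and this optimum solves an explicit convex problem. If the training set is balanced and has superlogarithmic degree and any fixed spectral gap, the network learns *every* exchangeable task as well as if it had seen all combinations. Entire blocks of combinations may be held out. For such block splits we find a sharp threshold. If the two side fractions of every held-out rectangle sum to less than one, a single weighting of the examples works for all tasks. If they sum to more than one for some rectangle, no weighting works for any non-additive task. Finally, on random splits, we prove that ReLU networks with both layers trained reach the Bayes error on every exchangeable two-component task, in polynomial time and with the optimal order of examples.

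## 1 Introduction

A learner who knows that A goes with X, B with X, and B with Y can infer that A goes with Y. The inference rests on an abstraction: A and B play the same role, although nothing in their appearance says so. A theory of compositional generalization should tell us when neural networks discover such roles and apply them to unseen combinations.

Lippl and Stachenfeld (2025) showed that kernel models do not. With compositionally structured inputs, these models are *conjunction-wise additive*. For two components, their response on the test set is always $f_1(z_1)+f_2(z_2)$. The same authors observed that feature-learning networks can solve transitive equivalence, yet behave additively on other tasks and splits. They named the restriction to kernel models as the main limitation of their theory.

A theory of feature learning faces two obstacles. Training is non-convex. Moreover, test combinations can have probability zero under the training distribution, so networks with identical training behavior can disagree arbitrarily on them. We must therefore identify the function that training selects. Our contributions are as follows:

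- In Section 4, we show that for the standard smooth activations, every stable point of a wide network nearly solves one convex problem. This holds for all labels and training sets.
- In Section 5, we show that balanced, well-connected training sets support generalization on all exchangeable tasks at once. We also identify a failure mode, *interaction compression*. Together these give a sharp criterion (Theorem 5.3).
- In Section 6, we treat ReLU networks with trained readouts and any number of components. On random splits, they learn all pairwise interactions from any superlinear number of examples.

## 2 Related work

**Compositional generalization.** Existing guarantees largely concern kernel models (Abbe et al., 2023; Lippl and Stachenfeld, 2025) or architectures with a built-in composition rule (Wiedemer et al., 2023). Dong and Ma (2023) proved that a spectral gap of the training distribution lets *additive* models extrapolate. They also showed that fitting the data gives no such guarantee for two-layer networks. We show that, after balancing, their condition governs trained networks on non-additive tasks.

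**Matrix completion.** Worst-case matrices cannot be completed when a block is missing (Chatterjee, 2020). Guarantees for deterministic patterns use low rank together with conditions such as a large spectral gap (Bhojanapalli and Jain, 2014; Lee et al., 2023). Capponi and Stojnic (2024) analyze nuclear-norm completion of random, approximately low-rank matrices with a missing block, the closest precedent for our threshold. Simchowitz et al. (2023) extrapolate to a missing block using bilinear models, risk-minimization oracles and polynomial spectral decay. They allow attributes to shift between blocks, which we do not. We need no rank or decay assumption, and we analyze the training of a network.

**Optimization landscapes.** Overparameterized factorizations and quadratic networks have benign landscapes (Burer and Monteiro, 2005; Du and Lee, 2018). We borrow the idea of using a spare unit to certify optimality. Bai and Lee (2020) modify training by randomization to keep a network close to its quadratic expansion. We instead control units of arbitrary size through a positive-definiteness property of the activation.

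**Noisy gradient descent.** Mean-field Langevin analyses give nearly linear sample complexity, with time bounds exponential in the effective dimension (Mousavi-Hosseini et al., 2025). Section 6 avoids mixing by using local stationarity, an idea due to Balasubramanian et al. (2022) and Liu et al. (2024).

## 3 Model and task setup

### 3.1 Task space

An input $z=(z_1,\dots,z_C)$ has $C$ components, each with its own $n\ge2$ items. Item $a$ of component $c$ has a hidden attribute $\xi_c(a)$. The target is

$$y(z)=g\big(\xi_1(z_1),\dots,\xi_C(z_C),\zeta(z)\big)\in[-1,1].\tag{1}$$

All attributes and noise variables $\zeta(z)$ are independent and uniform on $[0,1]$. The *task* $g$ is an arbitrary measurable function. The learner sees neither $g$ nor the attributes.

For $C=2$, this only says that item names carry no information. Indeed, every infinite array whose law is invariant under renaming rows and columns is a mixture of arrays of the form (1) (Aldous, 1981). Let $\bar g$ be the average of $g$ over $\zeta$. On unseen combinations, no learner has a smaller expected squared error than $\bar g$.

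**Transitive equivalence.** Attributes determine classes, and $y=\pm1$ indicates whether two items share a class.

**Symbolic arithmetic and ordering.** Attributes determine magnitudes, and $y$ is their scaled sum, their product, or their order.

**Context dependence.** The attribute of a cue determines which of two other components sets the response.

### 3.2 Training sets

In Sections 4 and 5, we divide the components into two nonempty groups and write $z=(i,j)\in I\times J$, where $i$ and $j$ are the conjunctions within each group. For $C=2$, they are simply the two items.

A weighted training set is a probability distribution $P$ on $I\times J$, chosen independently of the hidden variables. Its *gap* is

$$\gamma=1-\max_{u,v}\operatorname{Corr}_P\big(u(i),v(j)\big).$$

Its *degree* is the largest $\Delta$ such that $P(z_c=a\mid j)\le1/\Delta$ for every component $c$ of the first group, and $P(z_c=a\mid i)\le1/\Delta$ for every component of the second. For $C=2$ and an unweighted regular bipartite graph, these are the usual normalized spectral gap and degree.

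### 3.3 Models

The input concatenates one-hot codes of $i$ and $j$. A network of even width $m$ computes

$$f_W(i,j)=\sum_{k=1}^m a_k\,\sigma\big(u_k(i)+v_k(j)\big),\qquad a_k=(-1)^k .$$

**Definition 3.1.** An activation is *admissible* if $\sigma'(0)\neq0$ and $\sigma''(t)=\kappa\,\mathbb E e^{\mathrm i\omega t}$ for some $\kappa>0$ and some symmetric random variable $\omega$ with $\mathbb E|\omega|<\infty$.

Softplus, SiLU and GELU are admissible. The Fourier transforms of their second derivatives are, respectively, $F(\omega)=\pi\omega/\sinh\pi\omega$, $F(\omega)-\omega F'(\omega)$ and $(1+\omega^2)e^{-\omega^2/2}$. All three are positive and decay exponentially.

Fix positive probability vectors $p$ on $I$ and $p'$ on $J$. Write $\|u\|$ and $\|v\|$ for the norms of $L^2(p)$ and $L^2(p')$. Write $\mathbb E_0$ and $\|\cdot\|_2$ for the mean and $L^2$ norm under $P_0=p\otimes p'$. For $\lambda\in(0,1]$, we train $W=(u_k,v_k)_k$ on

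$$\mathcal L(W)=\tfrac12\mathbb E_P(f_W-y)^2+\tfrac{\lambda\kappa}{2}\sum_k\big(\|u_k\|^2+\|v_k\|^2\big).$$

*Ordinary weight decay* means that $p$ and $p'$ are uniform. We call $P$ *balanced* if its marginals are $p$ and $p'$.

## 4 Trained networks minimize the nuclear norm of their interactions

Call a function *additive* if it has the form $h_1(i)+h_2(j)$. Define the nuclear norm and the cost of a function's interactions by

$$\|M\|_*=\min\{\|U\|\|V\|:M(i,j)=\langle U(i),V(j)\rangle\},\qquad\Omega(f)=\min_{h\text{ additive}}\|f-h\|_* ,$$

where $U$ and $V$ are vector-valued. Consider the convex objective

$$\Phi(f)=\tfrac12\mathbb E_P(f-y)^2+\lambda\,\Omega(f).$$

For $\varepsilon\in(0,1]$, we call $f$ an *$\varepsilon$-solution* if $\Phi(f)\le\min\Phi+\varepsilon$. We call $W$ *$\tau$-stable* if $\mathcal L(W)\le1$, $|\nabla\mathcal L(W)|\le\tau$ and $\nabla^2\mathcal L(W)\succeq-\tau$. Let $1/L$ be the smallest nonzero entry of $P$, $p$ and $p'$.

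**Theorem 4.1.** *For each admissible activation there is a constant $c$ such that the following holds for every $P$ and all labels in $[-1,1]$. If $m$ and $1/\tau$ are at least $(2L/\lambda\varepsilon)^c$, then every $\tau$-stable $W$ satisfies*

$$\Phi(f_W)\le\mathcal L(W)\le\min\Phi+\varepsilon.$$

*With probability $1-\varepsilon$, perturbed gradient descent (Jin et al., 2017) started at zero finds such a $W$ in time polynomial in $m$ and $1/\tau$.*

We prove the theorem in Appendix A. Its key step shows that the wasted weight cost of any unit is at most a constant times the gain from shrinking that unit (Lemma A.1). Hence no unit can get stuck at a large, inefficient weight vector.

Theorem 4.1 is a feature-learning counterpart of conjunction-wise additivity. A kernel model stores the non-additive part of the data in one weight per training example, which has no effect at test time. The network stores it in inner products between learned embeddings, which extend to all combinations. From now on, we state results for $\varepsilon$-solutions. By Theorem 4.1, they apply to trained networks.

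## 5 The training set determines whether networks generalize

### 5.1 Balanced, well-connected training sets support every task

Regard $\bar g$ as a function of the attributes of the two groups. Write $\bar g=g_{\rm add}+G$, where $g_{\rm add}$ is additive and $G$ has mean zero in each of its two arguments. Let $G=\sum_ks_k\,\varphi_k\otimes\varphi'_k$ be its singular value decomposition, and define

$$g_\lambda=g_{\rm add}+\sum_k(s_k-\lambda)_+\,\varphi_k\otimes\varphi_k' .$$

We evaluate these functions on $I\times J$ through the attributes. The $L^2$ distance from $g_\lambda$ to $\bar g$ is $e_\lambda=(\sum_k\min(s_k,\lambda)^2)^{1/2}$. It tends to zero with $\lambda$ for every task.

**Theorem 5.1.** *There is a constant $c$, depending only on $C$, such that for every task and every balanced $P$ with gap $\gamma>0$ and degree $\Delta$,*

$$\mathbb E\ \sup_{\varepsilon\text{-solutions }f}\ \mathbb E_0|f-g_\lambda|\ \le\ \frac{c}{(\lambda\gamma)^{c}}\left[\Big(\frac{\log n}{\Delta}\Big)^{1/8}+\sqrt\varepsilon\right].$$

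We prove the theorem in Appendix B. The error is averaged over *all* combinations, and the limit $g_\lambda$ does not depend on the training set. Any fixed gap suffices, however small.

For $C=2$, every regular expander of degree $\Delta\gg\log n$ therefore supports every task. The bound is uniform over tasks, so it also covers equivalence relations whose number of classes grows with $n$.

Exact balance is unnecessary. If the marginals are within a factor $1\pm b$ of $p$ and $p'$, the corresponding nuclear norms differ by at most that factor. For small $b$, the theorem then holds with $\varepsilon+O(b)$ in place of $\varepsilon$.

For general $C$, take groups of nearly equal size and a random training set of $n^{\lceil C/2\rceil}\log^3n$ combinations. Chernoff and matrix Bernstein bounds give $b\to0$, $\gamma\to1$ and $\Delta\gtrsim\log^2n$, so the network again learns every task. For even $C$, this exponent matches the barrier $n^{C/2}$ for statistical algorithms on planted parity (Feldman et al., 2018).

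### 5.2 Large held-out rectangles compress interactions

We measure the interactions of $f$ on a rectangle by

$$\mathcal I_{A\times B}(f)=\min_{h\text{ additive}}\|(f-h)\mathbf 1_{A\times B}\|_2 .$$

**Proposition 5.2.** *If $P(A\times B)=0$, then for all labels, every $\varepsilon$-solution satisfies*

$$\mathcal I_{A\times B}(f)\le\mathcal I_{A^c\times B^c}(f)+4\sqrt\varepsilon/\lambda.$$

We prove this in Appendix C. The network never places more total interaction on a held-out rectangle than on the opposite one. If the held-out rectangle is the larger of the two, its interactions must be weaker per combination. We call this *interaction compression*. In the extreme case where training covers one row and one column, as in a split studied by Lippl and Stachenfeld, the network is additive on the test set despite learning features.

### 5.3 Generalization has a sharp threshold

Let $C=2$. A *block split* partitions the items of each component into finitely many sets of fixed positive proportions, and allows certain products of these sets for training. A *held-out rectangle* is a nonempty product $A\times B$ of unions of these sets that contains no allowed combination. Its side fractions are $\alpha=|A|/n$ and $\alpha'=|B|/n$.

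**Theorem 5.3.** *Fix a block split and use ordinary weight decay. Let $n\to\infty$, and let $f$ be any $\varepsilon$-solution with $\varepsilon/\lambda^2\to0$. Below, $o(1)$ tends to zero in probability.*

*(a) Suppose that every held-out rectangle has $\alpha+\alpha'<1$. Then there is a weighting of the allowed blocks such that, for every task and every fixed $\lambda$,*
$$\mathbb E_0|f-\bar g|\le e_\lambda+o(1).$$

*(b) Suppose that some held-out rectangle has $\alpha+\alpha'>1$, and put $r=\sqrt{\alpha\alpha'}-\sqrt{(1-\alpha)(1-\alpha')}>0$. Then for all weights on the allowed combinations, all choices of $\lambda$, and every task,*
$$\|f-\bar g\|_2\ge\tfrac r2\|G\|_{L^2}-o(1).$$
*For transitive equivalence with two equally likely classes, also $\mathbb E_0|f-\bar g|\ge r^2/32-o(1)$.*

For example, suppose that we hold out all combinations of 49% of the items in each component. With balanced weights and small $\lambda$, the network learns every task to any desired accuracy. At 51%, its mean squared error stays bounded away from zero on every non-additive task. A compositionally structured kernel model fails on every non-additive task in both cases.

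The failure in (b) can be repaired whenever the allowed blocks form a connected pattern. Make each item's weight decay proportional to its training frequency, as in the weighted trace norm of Salakhutdinov and Srebro (2010). Then $P$ is balanced by definition, and Theorem 5.1 applies.

## 6 ReLU networks with trained readouts are optimal on random splits

We now remove the smooth activation, the fixed readout and the grouping of components. In exchange, the $N$ training examples are drawn independently from the test distribution. We write $\hat{\mathbb E}$ for their average. For $x\in\mathbb R^D$ and $\theta=(b_k,w_k)_{k\le m}$, let

$$f_\theta(x)=\frac\Gamma m\sum_k\tanh(b_k)\,\mathrm{ReLU}(w_k\cdot x),\qquad H(\theta)=\beta m\,\hat{\mathbb E}\,\ell(f_\theta-y)+\tfrac12|\theta|^2 .$$

Here $\ell$ is a smooth, even Huber loss: $\ell(t)=t^2/2$ for $|t|\le2$, $|\ell'|\le3$ and $0\le\ell''\le1$.

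All parameters start as standard Gaussians. They follow noisy gradient descent with weight decay,

$$\theta\leftarrow\theta-\eta\nabla H(\theta)+\sqrt{2\eta}\,\mathcal N(0,\mathrm{Id}).$$

We stop at a uniformly random one of the first $T/\eta$ steps. Let $\bar f$ be the output clipped to $[-1,1]$.

**Theorem 6.1.** *There is an absolute constant $c$ with the following property. Let $(x,y)$ have any distribution with $|x|=1$, $|y|\le1$ and $\mathbb Exx^\top\preceq\mathrm{Id}/d$, where $d\ge1$. For $\delta\in(0,\frac12]$, set $\Gamma=\delta^{-19}$ and $\beta=\delta^{18}d$. Suppose that*

$$N\ge\delta^{-40}d,\qquad m\ge(d/\delta)^c,\qquad T\ge m^4,\qquad\eta\le(DT)^{-c}.$$

*Let $q(x)=x^\top(Q_+-Q_-)x$, where $Q_\pm\succeq0$, $\operatorname{tr}Q_\pm\le\Lambda d$ and $x^\top Q_\pm x\le\Lambda$ almost surely. Then, in expectation over the sample, the algorithm and a fresh example,*

$$\mathbb E(\bar f(x)-y)^2\le\mathbb E(q(x)-y)^2+c(1+\Lambda)\delta.$$

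**Corollary 6.2.** *Draw $z$ uniformly, and let $x$ be its multi-hot code scaled to unit length. Suppose that $\bar g$ is a sum of square-integrable functions of two attributes each. If $n\ll N\ll n^C$, then polynomial-time training with $d=n$ and $\delta=(n/N)^{1/40}$ gives $\mathbb E(\bar f-\bar g)^2\to0$.*

We prove both statements in Appendix D. The corollary covers context dependence and every two-component task, with hyperparameters that do not depend on the task. Its sample size is optimal: if $N=O(n)$, a constant fraction of test inputs consist entirely of unseen items.

## 7 Discussion

For kernel models, the task decides whether compositional generalization is possible at all. For the networks studied here, the training set decides. Connectivity lets the network align its embeddings across the split. Balance makes the aligned embeddings the cheapest ones. Under these conditions, feature learning handles every exchangeable two-component task.

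Several limitations remain. Our results on systematic splits require a smooth activation, a fixed readout and an input that encodes two complementary conjunctions. They do not cover the boundary $\alpha+\alpha'=1$ or splits that depend on the hidden attributes. We have not optimized our polynomial bounds, which are far from practical. Whether ReLU networks and deeper architectures obey the same threshold remains open.

## A The landscape of the network

For signed weights $S$ on $I\times J$, write $S[f]=\sum_{i,j}S_{ij}f(i,j)$ and $\|S\|=\max\{S[uv]:\|u\|=\|v\|=1\}$. Products such as $PR$ are entrywise. We use three consequences of Cauchy–Schwarz throughout:

$$|S[M]|\le\|S\|\|M\|_*,\qquad\|M\|_2\le\|M\|_*,\qquad\mathbb E_P|M|\le\|M\|_*\ \text{ for balanced }P.$$

### A.1 A single unit

Since $\sum_ka_k=0$, we may assume that $\sigma(0)=0$. For a unit with weights $(u,v)$, put $x_s=ue^{\mathrm i\omega su}$ and $y_t=ve^{\mathrm i\omega tv}$. These have the same norms as $u$ and $v$. With $s,t$ independent and uniform on $[0,1]$, Definition 3.1 and the fundamental theorem of calculus give

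$$\sigma(u+v)-\sigma(u)-\sigma(v)=\kappa\,\mathbb E[x_sy_t],\tag{2}$$

$$(u+v)\sigma'(u+v)-u\sigma'(u)-v\sigma'(v)=\kappa\,\mathbb E[x_1y_t+x_sy_1].\tag{3}$$

Taking real parts in (2) shows that its left side has nuclear norm at most $\kappa\|u\|\|v\|$. Hence $\Phi(f_W)\le\mathcal L(W)$ for every $W$.

**Lemma A.1.** *Let $\|S\|\le\lambda'$, and for complex $x,y$ put $\mathcal Q(x,y)=\frac{\lambda'}2(\|x\|^2+\|y\|^2)-\operatorname{Re}S[xy]$. Then*

$$\mathbb E\,\mathcal Q(x_s,y_t)\le64\,\mathbb E\big[\mathcal Q(x_1,y_t)+\mathcal Q(x_s,y_1)\big].$$

*Proof.* The form $\mathcal Q$ is positive semidefinite, so $\sqrt{\mathcal Q}$ is a seminorm. Fix $\omega$ and let $t'$ be an independent copy of $t$. Since $(0,y_t-y_{t'})=(x_1,y_t)-(x_1,y_{t'})$,

$$\mathbb E\,\mathcal Q(0,y_t-y_{t'})\le4\,\mathbb E\,\mathcal Q(x_1,y_t).$$

We have $\mathcal Q(0,y_t-y_{t'})=\frac{\lambda'}2\|y_t-y_{t'}\|^2=\phi(|t-t'|)$ for some function $\phi$. The triangle inequality gives $\phi(r)\le4\phi(r/2)$. The density of $|t-t'|$ is at least one on $[0,\frac12]$, so

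$$\mathbb E\,\mathcal Q(0,y_t-y_1)=\int_0^1\phi\le8\int_0^{1/2}\phi\le32\,\mathbb E\,\mathcal Q(x_1,y_t).$$

Finally, $\mathcal Q(x_s,y_t)\le2\mathcal Q(x_s,y_1)+2\mathcal Q(0,y_t-y_1)$. ∎

### A.2 Proof of Theorem 4.1

Here $O(\cdot)$ hides factors that depend on $\sigma$ and are polynomial in $L/\lambda$, but do not depend on $m$. Let $W$ be $\tau$-stable. Put $R=y-f_W$ and $\eta=m^{-1/2}+\tau$.

Since $\mathcal L(W)\le1$, we have $|W|=O(1)$, and $R=O(1)$ on the training set. The three smallest units have weights $O(\eta)$. Two of them, $k$ and $l$, share a readout sign.

**Step 1: the residual is nearly orthogonal to additive functions.** The derivative of $\mathcal L$ in $u_k(i)$ is

$$\lambda\kappa p_iu_k(i)-a_k\sum_jP_{ij}R_{ij}\,\sigma'(u_k(i)+v_k(j)).$$

Since $\sigma'(0)\ne0$, the row sums of $PR$ are $O(\eta)$. The same holds for its column sums.

An additive function bounded by one on the training set can be written there as $h_1+h_2$ with $|h_1|,|h_2|\le L$, by solving along a spanning forest of the training graph. Thus

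$$\mathbb E_P[Rh]=O(\eta)\quad\text{for every additive $h$ that is $O(1)$ on the training set.}\tag{4}$$

**Step 2: the residual has a small operator norm.** Let $\|u\|=\|v\|=1$. Move unit $k$ in the direction $(u,v)$ and unit $l$ in the opposite direction. The first derivative of $f_W$ is $O(\eta)$, and the second is $2a_k\kappa(u+v)^2+O(\eta)$. Stability and (4) give

$$4\lambda\kappa-4a_k\kappa\,\mathbb E_P[Ruv]\ge-O(\eta).$$

The sign of $v$ is arbitrary. Hence $\|PR\|\le\lambda'$ for some $\lambda'$ with $0\le\lambda'-\lambda=O(\eta)$.

**Step 3: the units waste almost no weight.** Write $f_W=h+M$, where $h=\sum_ka_k(\sigma(u_k)+\sigma(v_k))$. By (2), $M=O(1)$, so $h=O(1)$ on the training set. Since $|t\sigma'(t)-\sigma(t)|\le\kappa t^2/2$, the same holds for $\tilde h=\sum_ka_k(u_k\sigma'(u_k)+v_k\sigma'(v_k))$.

Let $\mathcal Q_k$ be the form of Lemma A.1 with $S=a_kPR$, evaluated on the vectors of unit $k$. Put $E=\sum_k(\|u_k\|^2+\|v_k\|^2)$. By (3) and (4),

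$$\kappa\sum_k\mathbb E[\mathcal Q_k(x_1,y_t)+\mathcal Q_k(x_s,y_1)]=W\cdot\nabla\mathcal L+\mathbb E_P[R\tilde h]+(\lambda'-\lambda)\kappa E=O(\eta).$$

Now (2) and Lemma A.1 give

$$\tfrac{\lambda\kappa}2E-\mathbb E_P[RM]\le\kappa\sum_k\mathbb E\,\mathcal Q_k(x_s,y_t)=O(\eta).\tag{5}$$

**Step 4: duality.** The function $\Phi$ is coercive modulo the additive functions that vanish on the training set, so it has a minimizer $f^*$. Write $f^*=h^*+M^*$ with $h^*$ additive and $\|M^*\|_*=\Omega(f^*)$. Since $\Phi(f^*)\le\Phi(0)\le\frac12$, we have $\|M^*\|_*=O(1)$, and $h^*=O(1)$ on the training set. Convexity of the loss gives

$$\Phi(f^*)\ge\tfrac12\mathbb E_PR^2+\mathbb E_P[RM]-\mathbb E_P[R(h^*-h)]+\big(\lambda\|M^*\|_*-\mathbb E_P[RM^*]\big).$$

By (5), (4) and Step 2, the right side is at least $\mathcal L(W)-O(\eta)$. This proves the first claim.

**Step 5: finding a stable point.** Consider a function that is bounded below and has a Lipschitz gradient and Hessian. By Jin et al. (2017, Theorem 3), perturbed gradient descent returns a point with gradient norm at most $\tau$ and Hessian at least $-\tau$, with probability $1-\varepsilon$. Its running time is polynomial in $1/\tau$, $\log(1/\varepsilon)$, the dimension, the initial suboptimality and the two Lipschitz constants.

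Apply this to $\chi\circ\mathcal L$, where $\chi$ is smooth, nondecreasing, equal to the identity on $[0,2]$, and constant on $[3,\infty)$. Its Lipschitz constants are polynomial in $m$ and $L/\lambda$, because $|W|=O(1)$ on $\{\mathcal L\le3\}$.

Gradient steps decrease the objective. A perturbation raises it by at most one. The algorithm then either descends below the value before the perturbation or returns the unperturbed point. Since $\mathcal L(0)\le\frac12$, all iterates stay in $\{\mathcal L<2\}$, where $\chi\circ\mathcal L=\mathcal L$, and the output is $\tau$-stable. ∎

## B Balanced training sets

Throughout this appendix, $P$ is balanced.

### B.1 Three lemmas

Let $h$ be a function of the attributes and the noise with $|h|\le1$, viewed as a random array as in (1). Its noise average $\bar h$ is the kernel of an integral operator between the attribute spaces of the two groups. Constants in the next two lemmas depend only on $C$.

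**Lemma B.1.** *If $S$ is deterministic and $|S|\le P+P_0$ entrywise, then*

$$\mathbb E\,\big|\,\|Sh\|-\|S\|\,\|\bar h\|_{\rm op}\big|\lesssim(\log n/\Delta)^{1/4}\qquad\text{for }\Delta\ge\log n.$$

*Proof.* Put $\tilde S_{ij}=S_{ij}/\sqrt{p_ip'_j}$, so that $\|Sh\|$ is the spectral norm of $\tilde Sh$. The entrywise absolute value $|\tilde S|$ has norm at most $2$.

Suppose that $c$ is in the first group and $u$ is supported on $\{z_c=a\}$. Then

$$\mathbb E_P[uv]\le\|u\|\,\big(\mathbb E_P[\mathbf 1_{z_c=a}v^2]\big)^{1/2}\le\|u\|\|v\|/\sqrt\Delta,$$

and the same holds for $P_0$. So the rows of $|\tilde S|$ with $z_c=a$ form a matrix of norm at most $2/\sqrt\Delta$. The same is true for columns.

As in Rudelson (1999), we combine symmetrization with the noncommutative Khintchine inequality. For self-adjoint $B_a$, independent random signs and Schatten norms of order $q\ge2$, it states that

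$$\mathbb E\Big\|\sum_a\pm B_a\Big\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_aB_a^2\Big)^{1/2}\Big\|_q.$$

We take $q=2+\log n$.

Given the attributes, $\tilde S(h-\bar h)$ has independent centered entries, and its rows and columns have squared length $O(1/\Delta)$. Applying the inequality to its self-adjoint dilation bounds its expected norm by $O(\sqrt{\log n/\Delta})$. It remains to study $X_0=\tilde S\bar h$.

Define an integral operator $X_c$ as follows. For each $c'\le c$, replace $\xi_{c'}(z_{c'})$ in the entries of $X_0$ by a variable $t_{c'}\in[0,1]$. Append this variable to the row index if $c'$ is in the first group, and to the column index otherwise. Then $X_C$ is the tensor product of $\tilde S$ and $\bar h$, whose norm is $\|S\|\|\bar h\|_{\rm op}$.

Suppose that $c$ is in the first group; otherwise take adjoints. Condition on the attributes of the components after $c$. The operators $B_a=X_{c-1}^*\mathbf 1_{z_c=a}X_{c-1}$ are then independent, since $B_a$ depends only on $\xi_c(a)$. Their sum is $X_{c-1}^*X_{c-1}$, and its conditional mean is $X_c^*X_c$.

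The kernel of $X_{c-1}$ is dominated pointwise by $|\tilde S|$. Hence $0\preceq B_a\preceq4/\Delta$, and $\sum_aB_a$ has norm at most $4$ and trace at most $4n^C$. It follows that $\|(\sum_aB_a^2)^{1/2}\|_q\lesssim\Delta^{-1/2}$, and therefore

$$\mathbb E\,\big|\|X_{c-1}\|^2-\|X_c\|^2\big|\lesssim\sqrt{\log n/\Delta}.$$

Sum over $c$ and use $|s-t|\le|s^2-t^2|^{1/2}$ for $s,t\ge0$. ∎

**Lemma B.2.** *Let $\xi(i)$ denote the attributes of $i$. Then $\max_i|\mathbb E_P[h\mid i]-\mathbb E[h\mid\xi(i)]|$, its analogue for columns, and $|\mathbb E_Ph-\mathbb Eh|$ all have expectation $O(\sqrt{\log n/\Delta})$.*

*Proof.* Fix $i$ and $\xi(i)$. Changing an attribute $\xi_c(a)$ of the second group moves $\mathbb E_P[h\mid i]$ by at most $2P(z_c=a\mid i)$. Changing $\zeta(i,j)$ moves it by at most $2P(j\mid i)$. The squares of these bounds sum to $O(1/\Delta)$. Apply McDiarmid's inequality and a union bound over $i$. The other two cases are identical, with unconditional probabilities in the last. ∎

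**Lemma B.3.** *Every additive $h$ can be written as $h_1+h_2$ with $\mathbb E_p|h_1|+\mathbb E_{p'}|h_2|\le(2/\gamma)\,\mathbb E_P|h|$.*

*Proof.* Splitting functions into constant and centered parts shows that $\|P-\gamma P_0\|=1-\gamma$. Suppose that $s=p(A)+p'(B)\le1$. Then $P(A\times B)\le\gamma s^2/4+(1-\gamma)s/2$, so

$$\mathbb E_P|\mathbf 1_A(i)-\mathbf 1_B(j)|=s-2P(A\times B)\ge\gamma s/2.$$

Move a constant between $h_1$ and $h_2$ so that the function $(h_1,-h_2)$ on $I\sqcup J$ has median zero under $(p+p')/2$. Integrate the displayed inequality over its positive and negative level sets. ∎

### B.2 Proof of Theorem 5.1

Here $O(\cdot)$ hides factors polynomial in $1/\lambda\gamma$. Let $K$ be the number of singular values above $\lambda/2$. Since $\sum_ks_k^2\le1$ and $|G|\le4$, we have $K\le4/\lambda^2$ and $|\varphi_k|,|\varphi'_k|\le8/\lambda$ for $k\le K$. Put

$$G_\lambda=g_\lambda-g_{\rm add},\qquad R=g-g_\lambda,\qquad R_1=\sum_{k\le K}\min(s_k,\lambda)\,\varphi_k\otimes\varphi_k'.$$

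These functions are $O(1)$, as is $\|G_\lambda\|_*$. The noise averages of $R$, $R_1$ and $2R-R_1$ all have operator norm at most $\lambda$.

**Step 1: an a priori bound.** Let $f$ be an $\varepsilon$-solution, so that $\Phi(f)\le3/2$. Write

$$f-g_\lambda=h+M-G_\lambda,\qquad M=\langle U,V\rangle,\qquad\|U\|^2=\|V\|^2=\Omega(f)=:\nu,$$

with $h$ additive. Then $\nu=O(1)$ and $\mathbb E_P|h|=O(1)$. By Lemma B.3,

$$\mathbb E_p|h_1|+\mathbb E_{p'}|h_2|=O(1),\qquad\text{and so}\qquad\mathbb E_0|f-g_\lambda|=O(1).\tag{6}$$

We may therefore assume that $\Delta\ge\log n$.

**Step 2: concentration.** Let $\delta\ge\varepsilon$ be the smallest number for which the following hold.

1. $\|(P-\gamma P_0)R\|\le(1-\gamma)\lambda+\delta$, and both $\|P_0R_1\|$ and $\|P_0(2R-R_1)\|$ are at most $\lambda+\delta$.
2. Under $P$, all row and column means of $R$ and of $\varphi_k\otimes\varphi'_l$, for $k,l\le K$, are at most $\delta$ in absolute value.
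3. The $P$-means of $RG_\lambda$, $\varphi_k^2$, $(\varphi'_k)^2$ and $\varphi_k\varphi_{k'}\otimes\varphi'_l\varphi'_{l'}$, for indices at most $K$, are within $\delta$ of their expectations.

The random variable $\delta$ does not depend on $f$. By Lemmas B.1 and B.2, $\mathbb E\delta=O((\log n/\Delta)^{1/4}+\varepsilon)$. It suffices to show that $\mathbb E_0|f-g_\lambda|=O(\sqrt\delta)$. By (6), we may assume that $\delta\le1/(2K^2+1)$.

**Step 3: optimality.** Expanding the square gives

$$\varepsilon\ge\Phi(f)-\Phi(g_\lambda)=\tfrac12\mathbb E_P(f-g_\lambda)^2-\mathbb E_P[R(h+M-G_\lambda)]+\lambda\nu-\lambda\Omega(g_\lambda).$$

Property 2 and (6) give $\mathbb E_P[Rh]=O(\delta)$. Property 3 gives

$$\mathbb E_P[RG_\lambda]\ge\lambda\sum_k(s_k-\lambda)_+-\delta\ge\lambda\Omega(g_\lambda)-O(\delta).$$

Hence

$$\tfrac12\mathbb E_P(f-g_\lambda)^2+\lambda\nu-\mathbb E_P[RM]\le O(\delta).\tag{7}$$

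**Step 4: the embeddings depend almost only on the attributes.** Let $\Pi$ and $\Pi'$ be the orthogonal projections in $L^2(p)$ and $L^2(p')$ onto the spans of $(\varphi_k)_{k\le K}$ and $(\varphi'_k)_{k\le K}$. Let $t=\|U-\Pi U\|^2+\|V-\Pi'V\|^2$ and $M_1=\langle\Pi U,\Pi'V\rangle$. Then $\|M_1\|_*\le\nu-t/2$ and $\mathbb E_0[R_1M]=\mathbb E_0[R_1M_1]$. Decompose

$$PR=(P-\gamma P_0)R+\tfrac\gamma2P_0(2R-R_1)+\tfrac\gamma2P_0R_1 .$$

By property 1,

$$\mathbb E_P[RM]\le(1-\gamma)\lambda\nu+\tfrac\gamma2\lambda\nu+\tfrac\gamma2\lambda(\nu-t/2)+O(\delta)=\lambda\nu-\tfrac{\gamma\lambda}4t+O(\delta).$$

With (7), this shows that both $t$ and $\mathbb E_P(f-g_\lambda)^2$ are $O(\delta)$. In particular, $\|M-M_1\|_*=O(\sqrt\delta)$.

**Step 5: the training set fixes the remaining coefficients.** Write

$$F=M_1-G_\lambda=\sum_{k,l\le K}b_{kl}\,\varphi_k\otimes\varphi'_l.$$

Step 4 gives $\mathbb E_P|h+F|=O(\sqrt\delta)$. We also have $\max|F|=O(|b|)$. Property 2 and (6) give $\mathbb E_P[hF]=O(\delta|b|)$. By property 3,

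$$\tfrac12|b|^2\le\mathbb E_PF^2=\mathbb E_P[(h+F)F]-\mathbb E_P[hF]=O(\sqrt\delta\,|b|).$$

So $\max|F|=O(\sqrt\delta)$, and hence $\mathbb E_P|h|=O(\sqrt\delta)$. Lemma B.3 gives $\mathbb E_0|h|=O(\sqrt\delta)$. Since $f-g_\lambda=h+F+(M-M_1)$, the theorem follows. ∎

## C Held-out rectangles

### C.1 Proof of Proposition 5.2

Let $f^*$ minimize $\Phi$, and put $R=y-f^*$. First-order optimality says that $\mathbb E_P[Rf]\le\lambda\Omega(f)$ for all $f$, with equality at $f^*$. Thus the kernel

$$Z(i,j)=\frac{P_{ij}R_{ij}}{\lambda p_ip'_j}$$

defines a contraction from $L^2(p')$ to $L^2(p)$. It has zero row and column means, and it vanishes on $A\times B$.

Write an $\varepsilon$-solution $f$ as an additive function plus $M=\langle U,V\rangle$, with $\|U\|^2=\|V\|^2=\Omega(f)=\nu\le3/(2\lambda)$. Convexity gives

$$\varepsilon\ge\Phi(f)-\Phi(f^*)\ge\lambda\nu-\mathbb E_P[Rf]=\lambda\big(\nu-\langle U,ZV\rangle_{L^2(p)}\big).$$

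Hence $\|U-ZV\|^2$ and $\|V-Z^*U\|^2$ are at most $2\varepsilon/\lambda$. So $M$ is within $2\sqrt{2\varepsilon\nu/\lambda}\le4\sqrt\varepsilon/\lambda$, in nuclear norm, of

$$M^\circ(i,j)=\langle ZV(i),Z^*U(j)\rangle=\sum_{i',j'}p_{i'}p'_{j'}\,Z(i,j')\,M(i',j')\,Z(i',j).$$

Since $Z$ has zero means, we may replace $M$ in this sum by $f-h$ for any additive $h$. For $(i,j)\in A\times B$, only terms with $(i',j')\in A^c\times B^c$ contribute. Composition with contractions does not increase the Hilbert–Schmidt norm, so

$$\|M^\circ\mathbf 1_{A\times B}\|_2\le\|(f-h)\mathbf 1_{A^c\times B^c}\|_2.$$

Minimizing over $h$ completes the proof. ∎

### C.2 Proof of Theorem 5.3

**(a)** Let $A$ be a nonempty union of row sets, and let $\partial A$ be the union of the column sets that share an allowed block with it. By hypothesis, either $\partial A=J$ or $p(A)<p'(\partial A)$.

Put a small positive mass on each allowed block and subtract these masses from the marginals. The remaining marginals are positive, have equal totals, and still satisfy Hall's inequalities. By the max-flow min-cut theorem, they are the marginals of a measure on the allowed blocks. Adding the two measures gives a balanced weighting that is positive on every allowed block.

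Any connected component of the block pattern has equal row and column mass. By the strict inequalities, there is only one component.

Spread the weights uniformly within blocks. The gap equals that of the finite connected pattern, so it is positive and independent of $n$. The degree is at least a constant times $n$. Theorem 5.1 gives $\mathbb E_0|f-g_\lambda|\to0$, and Lemma B.2 for $P_0$ gives $\mathbb E_0|g_\lambda-\bar g|\le e_\lambda+o(1)$.

**(b)** Apply Lemma B.2 to the uniform distribution on $A\times B$. The row and column means of $G$ on this rectangle tend to zero, and its mean square tends to $\|G\|_{L^2}^2$. Therefore $\mathcal I_{A\times B}(\bar g)\to\sqrt{\alpha\alpha'}\,\|G\|_{L^2}$, and similarly for the opposite rectangle.

Both interaction measures are 1-Lipschitz in $\|\cdot\|_2$. Proposition 5.2 thus gives $2\|f-\bar g\|_2\ge r\|G\|_{L^2}-o(1)$. The same bound holds after adding any additive function to $f$.

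For two equally likely classes, $y(i,j)$ is a product of two random signs. Hence $\|G\|_{L^2}=1$ and $\Phi(y)\le\lambda$. Let $M$ and $y^\circ$ be the projections of $f$ and $y$ onto the orthogonal complement of the additive functions. Then $\|M\|_2\le\Omega(f)\le1+o(1)$ and $|y^\circ|\le4$, so

$$\mathbb E_0[My]=\mathbb E_0[fy^\circ]\ge1-4\,\mathbb E_0|f-y|-o(1).$$

It follows that $r^2/4-o(1)\le\|M-y\|_2^2\le8\,\mathbb E_0|f-y|+o(1)$. ∎

## D ReLU networks

### D.1 Proof of Theorem 6.1

In this proof, $\lesssim$ hides absolute constants. We write $\vartheta$ for any quantity bounded by $(d/\delta)^{O(1)}/\sqrt m$. For large $c$, each such quantity below is at most $\delta^9$.

Let $\sigma_r$ be ReLU convolved with a fixed smooth, even probability density rescaled to $[-r,r]$. Put $\rho=\eta^{1/3}$. Until Step 6, we use the activation $\sigma=\sigma_\rho$ and the diffusion $d\theta=-\nabla H\,dt+\sqrt2\,dB$, stopped at a uniform time in $[0,T]$.

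Write $a_k=\tanh b_k$ and $e=\ell'(f_\theta-y)$, and note that $\beta\Gamma=d/\delta$. Then $\nabla_{w_k}H=w_k+F_k$ and $\partial_{b_k}H=b_k-c_k\tanh'(b_k)$, where

$$F_k=\beta\Gamma a_k\hat{\mathbb E}[e\,\sigma'(w_k\cdot x)\,x],\qquad c_k=-\beta\Gamma\,\hat{\mathbb E}[e\,\sigma(w_k\cdot x)].$$

By variation of constants, $w_k$ is always within $3d/\delta$ of a standard Gaussian vector. So fixed moments of $w_k\cdot x$ are $(d/\delta)^{O(1)}$, and fixed moments of $\theta$ are $(mD)^{O(1)}$.

**Step 1: local stationarity.** Condition on the sample. Let $\nu_t$ be the law at time $t$, and let $\pi\propto\exp(-H)$. The density $d\nu_0/d\pi$ is bounded below and lies in $L^2(\pi)$. De Bruijn's identity (Bakry et al., 2014, §5.2) states that

$$\frac d{dt}\mathrm{KL}(\nu_t|\pi)=-\mathbb E_{\nu_t}|\nabla\log(d\nu_t/d\pi)|^2.$$

Up to an additive constant, $\mathrm{KL}(\nu_t|\pi)$ equals $\beta m\,\mathbb E_{\nu_t}\hat{\mathbb E}\ell+\mathrm{KL}(\nu_t|\nu_0)$. This nonnegative quantity starts at $O(\beta m)$, because $\mathbb E_{\nu_0}|f_\theta|\lesssim\Gamma/\sqrt m$. By convexity, the stopped law $\nu$ satisfies

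$$\mathbb E\hat{\mathbb E}|f_\theta|\lesssim1,\qquad\mathrm{KL}(\nu|\nu_0)\lesssim\beta m.\tag{8}$$

The time-averaged dissipation is $O(\beta m/T)$. Integration by parts and Cauchy–Schwarz therefore give, for every unit direction $v$,

$$|\mathbb E[\psi\,\partial_vH-\partial_v\psi]|\le\vartheta\,(\mathbb E\psi^2)^{1/2}.\tag{9}$$

Here $\psi$ need only be continuously differentiable along $v$, with $\psi$ and $\partial_v\psi$ of polynomial growth.

Talagrand's (1996) inequality bounds the squared transport distance to a standard Gaussian by twice the relative entropy. Apply it conditionally on the sample and on $b$. By (8) and the chain rule, we can write

$$w_k=G_k+Y_k,\qquad\tfrac1m\textstyle\sum_k\mathbb E[|Y_k|^2\mid\text{sample}]\lesssim\beta,\tag{10}$$

where $(G_k)_k$ is standard Gaussian and independent of both the sample and $b$.

**Step 2: generalization.** Fix $(G_k)_k$ and a number $t>0$. Consider the supremum, over $a\in[-1,1]^m$ and all $Y$, of the test error minus the training error of $\bar f$, minus $\frac tm\sum_k|Y_k|^2$.

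Symmetrize with random signs $s$. The contraction inequality remains valid with an additive penalty (Meir and Zhang, 2003, Theorem 7). It removes the clipped squared loss, which is 4-Lipschitz, and the supremum then splits over units.

In each unit, the term $\sigma(G_k\cdot x)$ contributes $O(\Gamma/\sqrt N)$. For the increment $\sigma(G_k\cdot x+Y_k\cdot x)-\sigma(G_k\cdot x)$, treat $a_k=\pm1$ separately and contract again. This leaves

$$\mathbb E\sup_Y\big\{O(\Gamma)\,Y\cdot\hat{\mathbb E}[sx]-t|Y|^2\big\}\lesssim\Gamma^2/(tN).$$

Take $t=\Gamma/\sqrt{\beta N}$ and use (10). The expected generalization gap is $\lesssim\Gamma(1+\sqrt\beta)/\sqrt N\lesssim\delta$.

**Step 3: a good sample.** The functions $(|u\cdot x|-t)_+$, for $|u|=1$ and $0<t\le1$, have Rademacher complexity at most $2/\sqrt N$ and mean at most $1/(4td)$. With probability $1-O(\delta)$, their empirical means all exceed their true means by at most $\delta^2/\sqrt d$. Fix such a sample.

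For weights $\chi\in[0,1]$ on the examples, we have $\chi|u\cdot x|\le t\chi+(|u\cdot x|-t)_+$. The last term vanishes for $t>1$. Optimizing over $t>0$ and rescaling gives, for all $u$ and $\chi$,

$$\hat{\mathbb E}[\chi|u\cdot x|]\le|u|\,d^{-1/2}\big((\hat{\mathbb E}\chi)^{1/2}+\delta^2\big).\tag{11}$$

In particular, $|F_k|\le6\sqrt d/\delta$.

Let $\phi$ be Lipschitz with standard Gaussian mean $\bar\phi$, and let $\alpha_k=O(1)$ be functions of $b$. Replace $w_k$ by $G_k$ using (10) and (11), and then use independence. This gives

$$\mathbb E\hat{\mathbb E}\Big|\frac1m\sum_k\alpha_k\big(\phi(w_k\cdot x)-\bar\phi\big)\Big|\lesssim\operatorname{Lip}(\phi)\big(\sqrt{\beta/d}+m^{-1/2}\big)\lesssim\operatorname{Lip}(\phi)\,\delta^9.\tag{12}$$

**Step 4: the readouts.** Define $c_k^\circ$ like $c_k$, but with unit $k$ omitted from the output inside $e$. It does not depend on $b_k$, and $\|c_k-c_k^\circ\|_{L^2}\le\vartheta$. Let $\varsigma\in\{\pm1\}$ be its sign.

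Let $h$ be nondecreasing with $|h|\le1$ and Gaussian mean zero. The function

$$\tau(s)=\exp(s^2/2)\int_s^\infty h(t)\exp(-t^2/2)\,dt$$

satisfies $0\le\tau\le2$ and $s\tau-\tau'=h$. Let $\chi\ge0$ not depend on $b_k$. Apply (9) in the direction $b_k$ to $\psi=\chi\varsigma\tau(\varsigma b_k)$. The integrand is

$$\chi\big[h(\varsigma b_k)-\varsigma c_k\tanh'(b_k)\,\tau(\varsigma b_k)\big].$$

Since $\varsigma c_k\ge-|c_k-c_k^\circ|$, we obtain

$$\mathbb E[\chi\,h(\varsigma b_k)]\ge-\vartheta\,\|\chi\|_{L^2}.\tag{13}$$

First take $h=\tanh$ and $\chi=|c_k^\circ|$. Then $\mathbb E[a_kc_k]\ge-\vartheta$, and hence

$$\mathbb E\hat{\mathbb E}[ef_\theta]=-\frac1{\beta m}\sum_k\mathbb E[a_kc_k]\le\vartheta.\tag{14}$$

Next let $\kappa_0>0$ be the Gaussian mean of $(\tanh)_+$. Put $\mu_\pm=\frac1m\sum_k(\pm a_k)_+$ and $\mu=\mu_++\mu_-$. Take $h=(\tanh)_+-\kappa_0$ and $\chi=(\kappa_0-\mu+|a_k|/m)_+$ in (13). Use $h(\varsigma b_k)\le|a_k|-\kappa_0$ and average over $k$. This gives $\mathbb E(\kappa_0-\mu)_+^2\le\vartheta$.

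Finally, (8) and (12), with $\phi=\sigma$ and $\alpha_k=a_k$, give $\mathbb E|\mu_+-\mu_-|\lesssim1/\Gamma+\delta^9$. Therefore

$$\Pr\big(\min(\mu_+,\mu_-)<\kappa_0/8\big)\lesssim\delta.\tag{15}$$

**Step 5: the residual is nearly orthogonal to quadratics.** Fix a sign $\pm$, and put

$$\chi_k=\frac{\mathbf 1\{\pm b_k>0\}}{\max(\mu_\pm,\kappa_0/8)},\qquad\alpha_k=\chi_k|a_k|.$$

For a unit direction $v$ in $w_k$, apply (9) to $\psi=\chi_k\partial_vH$. Absorbing the error into $\mathbb E[\chi_k(\partial_vH)^2]$ gives $\mathbb E[\chi_k\partial_v^2H]\ge-\vartheta$. On the other hand,

$$\partial_v^2H\le1+\beta\Gamma a_k\hat{\mathbb E}[e\,\sigma''(w_k\cdot x)(v\cdot x)^2]+\beta\Gamma^2/m.$$

Let $Q$ be either of $Q_+$ and $Q_-$, and put $q_0(x)=x^\top Qx$. Sum over the eigenvectors of $Q$, weighted by their eigenvalues, and divide by $\beta\Gamma$. This gives

$$\pm\,\mathbb E\hat{\mathbb E}\Big[e\,q_0\,\frac1m\sum_k\alpha_k\sigma''(w_k\cdot x)\Big]\ge-O(\Lambda\delta).\tag{16}$$

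We now replace $\sigma''$ by $\sigma_r''$ with $r=\delta^4$. The function $\Xi=\sigma'-\sigma_r'$ is bounded by one and supported on $[-r,r]$. For a training example $(x,y)$, apply (9) in the direction $x$ of $w_k$ to $\psi=\alpha_k\,e\,\Xi(w_k\cdot x)$. The derivative of $e$ in this direction is at most $\Gamma/m$ in absolute value, so

$$|\mathbb E[\alpha_k\,e\,\Xi'(w_k\cdot x)]|\lesssim\mathbb E\big[\mathbf 1\{|w_k\cdot x|\le r\}(r+|F_k\cdot x|)\big]+\vartheta.$$

Apply (12) to a tent function. It shows that the indicator has mean $\lesssim r+\delta^9/r\lesssim\delta^4$ over units and examples. By (11) and Jensen's inequality, the right side has average $O(\delta)$. Since $0\le q_0\le\Lambda$, (16) holds with $\sigma''_r$ in place of $\sigma''$.

The function $\sigma_r''$ has Lipschitz constant $O(\delta^{-8})$ and Gaussian mean at least $1/5$. By (12), we may replace it by this mean at a cost of $O(\Lambda\delta)$. By (15), the factor $\frac1m\sum_k\alpha_k\in[0,1]$ equals one except with probability $O(\delta)$. Using both signs and both matrices, we conclude that $|\mathbb E\hat{\mathbb E}[eq]|\lesssim\Lambda\delta$.

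By convexity of $\ell$,

$$\tfrac12\hat{\mathbb E}(\bar f-y)^2\le\hat{\mathbb E}\,\ell(f_\theta-y)\le\tfrac12\hat{\mathbb E}(q-y)^2+\hat{\mathbb E}[e(f_\theta-q)].$$

With (14), the last term has expectation at most $O((1+\Lambda)\delta)$. Bad samples contribute $O(\delta)$, because the clipped error is bounded. Together with Step 2, this proves the theorem for the smoothed diffusion.

**Step 6: discrete steps and exact ReLU.** Let $\underline t=\eta\lfloor t/\eta\rfloor$, and let $H_0$ be the objective with exact ReLU. The algorithm agrees at grid times with the process whose drift is $-\nabla H_0(\theta_{\underline t})$. Both drifts grow at most linearly. By Girsanov's theorem, the relative entropy of the diffusion's path law with respect to that process is

$$\frac14\,\mathbb E\int_0^T|\nabla H(\theta_t)-\nabla H_0(\theta_{\underline t})|^2\,dt,$$

where the expectation is over the diffusion.

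Write $\mathsf p$ for factors $(DT)^{O(1)}$. The moment bounds give $\mathbb E|\theta_t-\theta_{\underline t}|^4\le\mathsf p\eta^2$. Since $|\sigma-\mathrm{ReLU}|\le\rho$, all terms contribute at most $\mathsf p\rho$, except possibly those where the two activation derivatives differ.

Such a difference requires $|w_k(t)-w_k(\underline t)|>\rho$ or $|w_k(t)\cdot x|\le\rho$. The first event has probability at most $\mathsf p\eta/\rho^2=\mathsf p\rho$. For the second, apply Itô's formula to $\sqrt{s^2+\rho^2}$ at $s=w_k\cdot x$. This function is convex and 1-Lipschitz, and its second derivative is at least $1/(3\rho)$ on $[-\rho,\rho]$. So the expected time spent in that interval is at most $\mathsf p\rho$.

The relative entropy is thus at most $\mathsf p\rho\le\delta^2$ for large $c$. By Pinsker's inequality, switching path laws changes the clipped error by $O(\delta)$. Replacing $(\theta_t,\sigma)$ by $(\theta_{\underline t},\mathrm{ReLU})$ in the predictor costs a further $\mathsf p\rho$. ∎

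### D.2 Proof of Corollary 6.2

Cauchy–Schwarz gives $\mathbb Exx^\top\preceq\mathrm{Id}/n$. Approximate $\bar g$ in $L^2$ by a finite sum $q$ of products $\phi(\xi_c)\phi'(\xi_{c'})$ of bounded functions.

Given the attributes, each function $(\phi\pm\phi')/2$ equals $v_\pm\cdot x$ for a vector with $|v_\pm|^2=O(n)$. The product is $(v_+\cdot x)^2-(v_-\cdot x)^2$. So $q$ satisfies the conditions of Theorem 6.1, with $\Lambda$ independent of $n$ and of the attributes.

Apply the theorem conditionally on the hidden variables and average. Letting $n\to\infty$ and then $q\to\bar g$ gives

$$\limsup\mathbb E(\bar f-y)^2\le\mathbb E(g-\bar g)^2.$$

The test combination is unseen with probability at least $1-N/n^C\to1$. In that case its noise is independent of the training run, so

$$\mathbb E(\bar f-y)^2=\mathbb E(\bar f-\bar g)^2+\mathbb E(g-\bar g)^2+o(1).$$

Hence $\mathbb E(\bar f-\bar g)^2\to0$. ∎
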